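# The Eigenvalue Spectrum and Capacity of Long MIMO Amplify-and-Forward Multi-Hop Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n_s$ source antennas reach an $n_d$-antenna destination through $L$ clusters of $k$ noisy amplify-and-forward relay antennas, at a fixed destination SNR. Assume that the fading coefficients are independent, with zero mean, unit variance and uniformly bounded fourth moments. We prove that the mutual information differs from a deterministic quantity by a root-mean-square error that is bounded uniformly in $n_s$, $n_d$, $k$ and $L$. This quantity is of order $n_s\log(1+\min\{n_d,k/L\}/n_s)$. We then let the antenna numbers and $L$ grow simultaneously. If $n_s/n_d$ has a positive finite limit and $Ln_d/k\to\tau$, the eigenvalue distribution converges to a law given by one explicit scalar equation. This law is the Marčenko-Pastur law only for $\tau=0$, and it collapses to zero only for $\tau=\infty$. If $k/L$ grows, but more slowly than both $n_s$ and $n_d$, the mutual information is asymptotic to $\eta k/L$, where $\eta$ is an explicit function of the SNR.

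## I. Introduction

We study a multiple-input-multiple-output (MIMO) link in which the signals of $n_s$ source antennas pass through $L$ clusters of $k$ relay antennas on their way to $n_d$ cooperating destination antennas. Each relay antenna forwards a scaled copy of its noisy observation. Every hop therefore spreads the singular values of the channel and adds noise, which the later hops then color. The mutual information is determined by the eigenvalues of $C=R_sR_n^{-1}$, where $R_s$ and $R_n$ are the covariance matrices of the received signal and noise.

For fixed $L$ and proportionally growing antenna numbers, Yeh and Lévêque [3] described the limiting spectrum of $C$ by a recursion. Hoydis, Couillet and Debbah [4] gave a deterministic equivalent of the mutual information, and Girnyk, Vehkaperä and Rasmussen [5] treated general inputs by the replica method. Simmons, Coon and Warsi [6] studied the opposite regime, with fixed antenna numbers and $L\to\infty$, through Lyapunov exponents.

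The work closest to ours is that of Wagner and Wittneben [1]; see also [2]. They fix the signal-to-noise ratio (SNR) at the destination, take the large antenna limit, and afterwards let $L$ and $\beta_r=k/n_d$ grow. By [1, Theorem 2], the spectrum tends to the Marčenko-Pastur law if $L\in\mathcal O(\beta_r^{1-\varepsilon})$, and it collapses to zero if $L\in\Omega(\beta_r^{1+\varepsilon})$. For $L\in\Theta(\beta_r)$ the theorem asserts only that it does not collapse. This leaves open the law at the threshold, the rate that remains beyond it, and the behavior of a finite network whose length is comparable to its dimensions.

We address these three questions at fixed destination SNR, for independent fading coefficients with bounded fourth moments. First, we show that the fixed-$L$ deterministic equivalent approximates the *unnormalized* mutual information to within a constant number of nats, whatever the values of $n_s,n_d,k,L$. Second, we find the limiting spectrum for every limit of $L/\beta_r$, with all parameters growing together and $n_s$ proportional to $n_d$. The two sufficient conditions of [1] become the necessary and sufficient conditions $L/\beta_r\to0$ and $L/\beta_r\to\infty$. In the iterated limit of [1], this second result needs only finite variance. Third, we determine the exact asymptotic capacity when $L\to\infty$ and $1\ll k/L\ll\min\{n_s,n_d\}$.

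The two covariance matrices have also been studied separately. Müller [7] analyzed noiseless products such as $R_s$. For long non-square Gaussian products, Li, de Dios Pont, Nica and Roy [8] derive the free log-normal law in a sequential limit. Hanin and Jiang [9] prove global universality of the Lyapunov spectrum of long square products. The matrix $R_n$ is a matrix Kesten sum, and Gautié, Bouchaud and Le Doussal [10] analyzed the spectrum of such sums, including its large-dimensional evolution in continuous time. These results do not give the spectrum of $C$, since $R_s$ and $R_n$ are built from the same channel matrices.

Our proof combines the resolvent calculation familiar from [11] with a discrete form of the method of characteristics, whose continuous form is used, for example, in [8]. The main observation is that, along a characteristic, neither a hop nor the addition of noise amplifies the relative error to leading order.

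## II. Notation

We write $A^*$, $\operatorname{Tr}A$, $\|A\|$ and $\|A\|_F$ for conjugate transpose, trace, spectral norm and Frobenius norm. The symbol $\preceq$ denotes the positive semidefinite order. For a scalar random variable, $\|X\|_2=(\mathsf E|X|^2)^{1/2}$. We set $x_\pm=\max\{\pm x,0\}$, and logarithms are natural.

The relation $f\lesssim g$ means $f\le cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. The constant $c$ may change from line to line. It may depend on the fixed parameters of the statement at hand, but not on the dimensions or on $L$.

For a matrix with eigenvalues $\lambda_i\ge0$ we define
$$N(A)=\sum_i\frac{\lambda_i}{1+\lambda_i}.$$
Finally, $\beta_s=n_s/n_d$, $\beta_r=k/n_d$ and $n_*=\min\{n_d,k/L\}$.

## III. Transmission Protocol & System Model

We use the model of [1]. Hops are numbered from the destination, so that
$$H_1\in\mathbb C^{n_d\times k},\qquad H_2,\dots,H_L\in\mathbb C^{k\times k},\qquad H_{L+1}\in\mathbb C^{k\times n_s}.$$
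One hop is active per time slot. The source antennas send independent Gaussian symbols of power $P/n_s$ each, and every receiving antenna adds independent unit-variance Gaussian noise. The relays scale by $\sqrt{\alpha/k}$, where $\alpha=P/(1+P)$. With $Y_0=I_{n_d}$ and $Y_l=(\alpha/k)^{l/2}H_1\cdots H_l$, this gives
$$R_s=\frac P{n_s}Y_LH_{L+1}H_{L+1}^*Y_L^*,\qquad R_n=\sum_{l=0}^LY_lY_l^*.$$

Unless stated otherwise, all entries $h$ of all channel matrices are independent and satisfy
$$\mathsf Eh=0,\qquad \mathsf E|h|^2=1,\qquad \mathsf E|h|^4\le\kappa. \tag{1}$$
They may be real or complex, discrete or continuous, and need not be identically distributed.

As in [1, Theorem 2], the power is chosen so that the destination SNR equals a constant $\mathsf{snr}>0$:
$$\mathsf{snr}=\frac{P\alpha^L(1-\alpha)}{1-\alpha^{L+1}}.$$
Since $P(1-\alpha)=\alpha$, this is equivalent to
$$\alpha=e^{-a/(L+1)},\qquad P=\frac1{e^{a/(L+1)}-1},\qquad a\triangleq\log\Big(1+\frac1{\mathsf{snr}}\Big). \tag{2}$$
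In particular $P\asymp L$, and $P/L\to1/a$ as $L\to\infty$.

## IV. Ergodic Capacity & Eigenvalue Recursion

For given channel matrices, the mutual information is
$$\mathcal I=\log\det(I+C)=\int_0^1N(tC)\,\frac{dt}t. \tag{3}$$
The ergodic capacity considered in [1] is $\mathcal C=\mathsf E\,\mathcal I/(L+1)$.

Put $A_l=Y_l^*\big(\sum_{j\le l}Y_jY_j^*\big)^{-1}Y_l$. The matrix inversion lemma yields
$$A_0=I_{n_d},\qquad B_l=\frac\alpha kH_l^*A_{l-1}H_l,\qquad A_l=B_l(I+B_l)^{-1}. \tag{4}$$
Thus $0\preceq A_l\preceq I$, and $A_l$ is independent of $H_{l+1}$. Comparing eigenvalues, we obtain
$$N(xA_l)=\frac x{1+x}N\big((1+x)B_l\big),\qquad N(tC)=N\Big(\frac{Pt}{n_s}H_{L+1}^*A_LH_{L+1}\Big). \tag{5}$$

We now define the deterministic counterpart of (5). Let $f$ be smooth on $[0,\infty)$ and positive on $(0,\infty)$, with $f(0)=0$ and $\epsilon_f(x)\triangleq xf'(x)/f(x)\in(0,1]$. Let $\mathcal T_mf(y)$ be the unique root $q\in[0,m)$ of
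$$q=f\big(y(1-q/m)\big).$$
With $u=1-q/m$ and $\epsilon=\epsilon_f(uy)$, implicit differentiation gives
$$\epsilon_{\mathcal T_mf}(y)=\frac{u\epsilon}{u+(1-u)\epsilon}\in[u\epsilon,1]. \tag{6}$$
Hence the functions
$$p_0(x)=\frac{n_dx}{1+x},\qquad p_l(x)=\frac x{1+x}\,\mathcal T_kp_{l-1}\big(\alpha(1+x)\big)$$
all have the properties required of $f$. We set
$$\bar N(t)=\mathcal T_{n_s}p_L(Pt),\qquad \bar{\mathcal I}=\int_0^1\bar N(t)\,\frac{dt}t. \tag{7}$$
This is a form of the known fixed-$L$ description [3], [4]. It makes sense for positive real $n_s,n_d,k$, and $\bar N/n_d$ depends on these only through $\beta_s$ and $\beta_r$.

## V. Preliminaries From Random Matrix Theory

### A. Stieltjes Transform

As in [1], the Stieltjes transform of a distribution $F$ on $[0,\infty)$ is $G(s)=\int(s+x)^{-1}dF(x)$. For the empirical eigenvalue distribution (EED) of $C$,
$$1-sG(s)=N(C/s)/n_d.$$
We use the standard continuity theorem. Suppose that the transforms of random distributions converge in probability, for every $s>0$, to a deterministic $G(s)$ with $\lim_{s\to\infty}sG(s)=1$. Then $G$ is the transform of a probability distribution, to which the random distributions converge weakly in probability.

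On positive semidefinite matrices, $N$ is monotone and concave. Moreover,
$$N(A)\le\operatorname{rank}A,\qquad N(uA)\ge uN(A)\ \ (0\le u\le1),\qquad N(A+A')\le N(A)+N(A').$$
The last inequality follows from $\operatorname{Tr}A(I+A+A')^{-1}\le N(A)$ and the same bound for $A'$.

### B. Single Hop

By a *single hop* we mean the following setting. The matrix $A\succeq0$ is deterministic, $H$ has $m$ columns $h_1,\dots,h_m$ and independent entries satisfying (1), and
$$B=\frac1mH^*AH,\qquad M=\frac1mA^{1/2}HH^*A^{1/2}.$$
Note that $N(B)=N(M)$. For every deterministic matrix $X$, expanding the square gives
$$\mathsf E|h_j^*Xh_j-\operatorname{Tr}X|^2\le2\kappa\|X\|_F^2. \tag{8}$$
By concavity, $0\le N(M)\le N(A)+\operatorname{Tr}(I+A)^{-2}(M-A)$. We apply (8) with $X=A(I+A)^{-2}$, for which $\|X\|_F\le N(A)$, and obtain
$$\mathsf EN(B)^2\le(1+2\kappa/m)\,N(A)^2. \tag{9}$$

We also use Silverstein's theorem [11]. Let $H$ have i.i.d. entries from a fixed zero-mean, unit-variance law, and let its aspect ratio have a positive finite limit. Let $A\succeq0$ be independent of $H$, with an EED that converges almost surely to a deterministic distribution. Then the EED of $B$ converges almost surely to a distribution that depends only on these two limits.

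### C. Concentration

Let $X$ be a square-integrable function of independent vectors $h_1,\dots,h_m$, and let $X_j$ be any square-integrable function of all of them except $h_j$. The Efron-Stein inequality [12, Theorem 3.1] states that $\operatorname{Var}X\le\sum_j\mathsf E(X-X_j)^2$.

The last tool is Tropp's consequence of Lieb's concavity theorem.

**Theorem 1** ([13, Lemma 3.4]). *For finitely many independent random Hermitian matrices $X_i$ with finite $\mathsf Ee^{X_i}$,*
$$\mathsf E\operatorname{Tr}\exp\Big(\sum_iX_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathsf Ee^{X_i}\Big).$$

## VI. Capacity Scaling

Throughout this section $\mathsf{snr}$ and $\kappa$ are fixed, and (1) and (2) are in force. Our first result involves no limit.

**Theorem 2.** *For all positive integers $n_s,n_d,k,L$,*
$$\|\mathcal I-\bar{\mathcal I}\|_2\lesssim1\qquad\text{and}\qquad\bar{\mathcal I}\asymp n_s\log\Big(1+\frac{\min\{n_d,k/L\}}{n_s}\Big), \tag{10}$$
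*with constants that depend only on $\mathsf{snr}$ and $\kappa$. Furthermore, for every $t_0\ge1$ and with a constant that also depends on $t_0$,*
$$\|N(tC)-\bar N(t)\|_2\lesssim t^{1/4},\qquad0<t\le t_0. \tag{11}$$

Consequently, as $\min\{n_s,n_d\}\to\infty$, we have $\mathsf E\,\mathcal I\in\Omega(\min\{n_s,n_d\})$ if and only if $k\in\Omega(L\min\{n_s,n_d\})$. The next theorem describes the transition.

**Theorem 3.** *Let $n_d\to\infty$ and $L\to\infty$, with $\beta_s\to\beta\in(0,\infty)$ and $L/\beta_r\to\tau\in[0,\infty]$. For $\tau<\infty$ and $s>0$, let $\psi_\tau(s)$ be the unique root $\psi\in(0,\min\{1,\beta\})$ of*
$$\int_0^{1-\psi}\Big[\frac{as\psi}{1-\psi/\beta}+(a+\tau\psi)r+\frac\tau2r^2\Big]^{-1}dr=1, \tag{12}$$
*and put $\psi_\infty=0$. Then the following hold.*

1. *The EED of $C$ converges weakly in probability to the distribution $F_\tau$ with Stieltjes transform $G_\tau(s)=(1-\psi_\tau(s))/s$.*
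2. *The ratio $\mathcal I/n_d$ converges in mean square to $\int_1^\infty\psi_\tau(s)\,ds/s$, which is strictly decreasing in $\tau$.*
3. *The distributions $F_\tau$ are pairwise distinct. The distribution $F_0$ is the Marčenko-Pastur law of a point-to-point channel with antenna ratio $\beta$ and SNR $\mathsf{snr}$, and $F_\infty$ is the unit mass at zero.*

*Suppose instead that the entries are i.i.d. with zero mean and unit variance, with no further moment condition. If the large antenna limit is taken first, as in [1], the resulting limiting distributions converge weakly to $F_\tau$ as $L\to\infty$, $\beta_s\to\beta$ and $L/\beta_r\to\tau$.*

Since $[0,\infty]$ is compact, the Marčenko-Pastur law is approached in this setting if and only if $L/\beta_r\to0$. Likewise, the spectrum collapses if and only if $L/\beta_r\to\infty$. In the latter case the right normalization is $k/L$ rather than $n_d$. Define a function $\mathsf g$ on $(0,\infty)$ by
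$$w=2\phi\coth\phi,\qquad\mathsf g(w)=\frac{2\phi^2}{\sinh^2\phi},\qquad\phi^2\in(-\pi^2/4,\infty), \tag{13}$$
where $\phi$ is real or purely imaginary, and $\mathsf g(2)=2$.

**Theorem 4.** *Let $L$, $k/L$ and $L\min\{n_s,n_d\}/k$ all tend to infinity. Then $L\,\mathcal I/k$ converges in mean square to*
$$\eta=\frac{v_1^2}2-v_1+\mathsf g(a)+a\log\frac{av_1}{\mathsf g(a)}>0,$$
*where $v_1$ is the unique positive root of $av=\mathsf g(a+v)$. In particular, $\mathcal C\sim\eta k/L^2$.*

In this regime the mutual information is proportional to the width of the relay network divided by its length, and the terminal sizes drop out. This resembles Ohm's law for disordered wires [14].

**Remark.** For $L\in\Theta(\beta_r)$, the proof in [1] treats the noise as asymptotically white. It thereby identifies the limit with the spectrum of the rescaled signal covariance matrix, whose mean is $\mathsf{snr}$. The truncation used there requires $\alpha$ to stay away from one, whereas (2) forces $\alpha\to1$, and the identification does not hold. Indeed, by (12) the mean $\bar\lambda=\lim_{s\to\infty}s\psi_\tau(s)$ of $F_\tau$ solves
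$$\int_0^1\frac{dr}{a\bar\lambda+ar+\tau r^2/2}=1,$$
so $\bar\lambda<\mathsf{snr}$ whenever $\tau>0$. The statement of [1, Theorem 2] is unaffected. It follows from Theorem 3, in the linear case along sequences on which $L/\beta_r$ converges.

## VII. Asymptotic Analysis

We first bound the error created by one hop (Lemma 1) and estimate the characteristics of the deterministic recursion (Lemma 2). We then propagate the error through the relay chain (Lemma 3) and compute the limit of the recursion (Lemma 4). Two technical estimates for a single hop, Lemmas 5 and 6, are deferred to the Appendix.

**Lemma 1.** *Consider a single hop. Let $K\ge1$, $u\in(0,1)$, $p=m(1-u)$ and $d=N(uA)-p$. If $\|A\|(p+1)\le Km$, then for either sign*
$$\mathsf E\big(N(B)-p\big)_\pm^2\le\Big(1+\frac cm\Big)d_\pm^2+\frac cm\big((p+1)d_\pm+p\big),$$
*where $c$ depends only on $K$ and $\kappa$.*

**Proof.** Put $p'=\max\{p,1\}$. Call $A'\succeq0$ *small* if $\|A'\|\le\|A\|$ and $N(uA')\le3p'$. For small $A'$, let $B'=H^*A'H/m$ and $\omega(A')=\max\{p,N(uA')\}$.

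If $u\ge1/2$, then $N(A')\le2N(uA')$. If $u<1/2$, then $m<2p$. In both cases
$$\min\{m,N(A')\}\le2\omega(A')\le6(p+1).$$
Thus Lemma 6 applies with $6K$ in place of $K$. In the notation of Lemma 5, it gives $\Phi/\mu\lesssim\min\{m,N(A')\}/m\lesssim\omega(A')/m$. Hence, for some $\theta\in(0,1]$,
$$\big|\mathsf EN(B')-p-\theta(N(uA')-p)\big|+\operatorname{Var}N(B')\lesssim\omega(A')/m. \tag{14}$$

*Negative part.* If $d\le0$, take $A'=A$. Otherwise scale $A$ down to a matrix $A'$ with $N(uA')=p$. In both cases $A'$ is small, $\omega(A')=p$ and $N(B)\ge N(B')$. By (14),
$$\mathsf E(N(B)-p)_-^2\le(d_-+cp/m)^2+cp/m.$$
The claim follows because $p\le m$.

*Positive part.* Put $\omega=p+d_+$. If $A$ is small, we leave it in one piece. Otherwise we split its spectral decomposition into pieces $A^{(i)}$ with $N(uA^{(i)})\in[p',3p']$. This is possible since each eigenvalue contributes less than one: close a group as soon as its sum reaches $p'$, and add any remainder to the last group.

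In both cases $A$ is a sum of $r\le1+\omega/p'$ small matrices with $\sum_i\omega(A^{(i)})=\omega$. By subadditivity, $N(B)\le\sum_iN(B^{(i)})$. By (14) and the Cauchy-Schwarz inequality, this sum has mean at most $(1+c/m)\omega$ and variance at most $cr\omega/m$. Therefore
$$\mathsf E(N(B)-p)_+^2\le(d_++c\omega/m)^2+cr\omega/m.$$
Since $r\omega\le3p+d_++2d_+^2$ and $p\le m$, the claim follows. ∎

For $x>0$ we define the *characteristic ending at $x$*. Start from $x_L=x$ and $\nu_L=p_L(x)$. For $l=L-1,\dots,0$, set
$$\nu_l=\mathcal T_kp_l\big(\alpha(1+x_{l+1})\big),\qquad u_l=1-\nu_l/k,\qquad x_l=\alpha u_l(1+x_{l+1}).$$
Then $\nu_l=p_l(x_l)$. With $g_l=\nu_l/x_l$ we have
$$\nu_{l+1}=\frac{x_{l+1}}{1+x_{l+1}}\nu_l=\nu_l-g_{l+1},\qquad g_{l+1}=\alpha u_lg_l,\qquad\nu_0+g_0=n_d. \tag{15}$$
In particular $\nu_l$ and $g_l$ decrease in $l$, $\nu_0<\min\{k,n_d\}$, and $x_l\le x+L-l$.

**Lemma 2.** *Let $\alpha\in(0,1]$ be arbitrary, $\Lambda\ge1$ and $0<x\le\Lambda L$. The following hold with constants that depend only on $\Lambda$.*

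(i) *$\nu_l\lesssim k/(l+1)$ for $l\le L$, and $(1+x_{l+1})\nu_l\lesssim k$ for $l<L$.*

(ii) *$\sum_{l<L}\nu_L/\nu_l\le\sqrt{xL}$ and $p_L(x)\lesssim xn_*/L$.*

(iii) *If $\alpha^L\ge1/\Lambda$, then $0\le-\frac d{dx}\log\frac{p_L(x)}x\lesssim\frac1L$.*

**Proof.** Put $\rho_l=\nu_l/k<1$, $w_l=x_l\rho_l$ and $j=\lfloor L/2\rfloor$.

(i) From (15),
$$(1+x_{l+1})\rho_l=w_{l+1}+\rho_l+\rho_{l+1},\qquad\frac1{\rho_{l+1}}-\frac1{\rho_l}=\frac1{w_{l+1}+\rho_{l+1}}. \tag{16}$$
Multiplying the first identity by $\alpha(1-\rho_l)$ gives $w_l\le(1-\rho_l)w_{l+1}+2\rho_l$. Equivalently, $w_l-2\le(1-\rho_l)(w_{l+1}-2)$. Since $\rho_l\ge\rho_L$, it follows that
$$w_l\le2+x\rho_Le^{-(L-l)\rho_L}. \tag{17}$$
For $l\le j$ this is at most $2+\Lambda$, because $\rho e^{-L\rho/2}\le1/L$. The second identity in (16) then gives $\rho_l\le(3+\Lambda)/(l+1)$ for $l\le j$. By monotonicity, $\rho_l\le2(3+\Lambda)/(l+1)$ for all $l\le L$. Inserting this bound for $\rho_L$ in (17) shows that $w_l\lesssim1$ for all $l$. The first identity in (16) now yields the second claim.

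(ii) By (15), $\nu_l\ge(x+L-l)g_L$, while $\nu_L=xg_L$. Hence
$$\sum_{l<L}\frac{\nu_L}{\nu_l}\le\sum_{i=1}^L\frac x{x+i}\le\sum_{i=1}^L\frac{\sqrt x}{2\sqrt i}\le\sqrt{xL}.$$
Taking $l=j$ and using (i) gives $\nu_L\le2x\nu_j/L\lesssim xn_*/L$.

(iii) Let $\sigma_l=(1-\epsilon_{p_l}(x_l))/x_l\in[0,1/x_l]$. The quantity to be bounded is $\sigma_L$. The definition of $p_{l+1}$ and (6) give
$$\sigma_{l+1}=\frac{1-\epsilon_{\mathcal T_kp_l}(\alpha(1+x_{l+1}))}{1+x_{l+1}}\le\frac{\rho_l+u_lx_l\sigma_l}{1+x_{l+1}}\le\sigma_l+\rho_l-\rho_{l+1}.$$
The equality shows that $\sigma_L\le1$, which suffices for bounded $L$. Summing the inequality gives $\sigma_L\le1/x_j+\rho_j$, and $\rho_j\lesssim1/L$ by (i). For large $L$, part (i) also implies $g_L/g_j\ge\alpha^L(1-c/L)^L\gtrsim1$. Thus $x_j=\nu_j/g_j\ge(L-j)g_L/g_j\gtrsim L$. ∎

**Lemma 3.** *Let $\alpha\in(0,1]$ be arbitrary, $\Lambda\ge1$ and $0<x\le\Lambda L$. With a constant that depends only on $\Lambda$ and $\kappa$,*
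$$\|N(xA_L)-p_L(x)\|_2\lesssim\sqrt{x/L}.$$

**Proof.** We distinguish two ranges of $L$.

**Case $L\le2k$:** Follow the characteristic ending at $x$. Fix a sign and put
$$r_l=\nu_L/\nu_l\le1,\qquad E_l=r_l\big\|(N(x_lA_l)-\nu_l)_\pm\big\|_2.$$
Then $E_0=0$. Conditionally on $H_1,\dots,H_l$, we apply Lemma 1 with $A=\alpha(1+x_{l+1})A_l$, $m=k$, $u=u_l$ and $p=\nu_l$. Its hypothesis holds surely, since by Lemma 2(i)
$$\|A\|(p+1)\le(1+x_{l+1})\nu_l+x+L\lesssim k.$$
Here $uA=x_lA_l$ and $B=(1+x_{l+1})B_{l+1}$. By (5) and (15),
$$N(x_{l+1}A_{l+1})-\nu_{l+1}=\frac{\nu_{l+1}}{\nu_l}\big(N(B)-\nu_l\big).$$
Taking expectations in Lemma 1 and multiplying by $r_l^2$ therefore gives
$$E_{l+1}^2\le\Big(1+\frac ck\Big)E_l^2+\frac ck\big((\nu_L+r_l)E_l+\nu_L\big).$$
Let $E_*=\max_lE_l$. Since $(1+c/k)^L\le e^{2c}$, iteration and Lemma 2(ii) yield
$$E_*^2\lesssim\frac{L\nu_L+\sqrt{xL}}kE_*+\frac{L\nu_L}k\lesssim\sqrt{\frac xL}\,E_*+\frac xL.$$
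Hence $E_L\le E_*\lesssim\sqrt{x/L}$ for both signs.

**Case $L>2k$:** Here $p_L(x)\lesssim x/L$ by Lemma 2(ii), so it suffices to bound $\|N(xA_L)\|_2$.

Apply the first case and Lemma 2(ii) to the first $k$ clusters, with $x=k$. This gives $\|N(kA_k)\|_2\lesssim1$. Let $\zeta_l(y)=N(yA_l)/y$, with $\zeta_l(0)=\operatorname{Tr}A_l$. By (5), (9) and $\alpha\le1$,
$$\|\zeta_{l+1}(y)\|_2\le(1+2\kappa/k)^{1/2}\|\zeta_l(y+1)\|_2.$$
After $k$ steps we obtain $\|\operatorname{Tr}A_{2k}\|_2\le e^\kappa\|\zeta_k(k)\|_2\lesssim1/k$.

Next consider
$$\Pi(A)=\sum_{i\ne j}\lambda_i\lambda_j=\sum_{i\ne j}\big(A_{ii}A_{jj}-|A_{ij}|^2\big).$$
For a single hop, independence of the columns gives $\mathsf E\Pi(B)=(1-1/m)\Pi(A)$. Also $\Pi(A_l)\le\Pi(B_l)$ by (4). Thus, for $l\ge2k$,
$$\mathsf E\Pi(A_l)\lesssim k^{-2}e^{-l/k}\lesssim l^{-2}.$$

For $b_i\ge0$ with sum $S$, we have $\frac{b_i}{1+b_i}\le\frac{b_i}{1+S}+b_i(S-b_i)$. We apply this to the eigenvalues of $B_{l+1}$ and use Jensen's inequality. The nonincreasing sequence $\xi_l=\mathsf E\operatorname{Tr}A_l$, for which $\xi_{2k}\lesssim1/k$, then satisfies
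$$\xi_{l+1}\le\frac{\xi_l}{1+\xi_l}+\mathsf E\Pi(A_l)\le\xi_l-c_1\xi_l^2+\frac{c_2}{l^2},\qquad l\ge2k,$$
with constants $c_1,c_2>0$. Choose a constant $c_3\ge2k\xi_{2k}$ such that $c_1c_3^2/4\ge c_3+c_2$.

We claim that $\xi_l\le c_3/l$ for all $l\ge2k$. If $\xi_l\le c_3/(l+1)$, the induction step follows from monotonicity. Otherwise $\xi_l\ge c_3/(2l)$, and the last display gives $\xi_{l+1}\le c_3/l-c_3/l^2\le c_3/(l+1)$. This proves the claim, and therefore
$$\mathsf EN(xA_L)^2\le x\xi_L+x^2\,\mathsf E\Pi(A_L)\lesssim x/L.\qquad∎$$

From now on $\alpha$ and $P$ are given by (2). For $\chi\in[0,\infty)$ and $b\in(0,\infty]$ with $(\chi,b)\ne(0,\infty)$, define
$$J(v,g)=\int_0^{b-v}\frac{dr}{g+(a+\chi v)r+\chi r^2/2},\qquad0\le v<b,\quad g>0.$$
This function is continuous and strictly decreasing in each of $v$, $g$ and $\chi$. It tends to infinity as $(v,g)\to(0,0)$, and to zero as $v\to b$ or $g\to\infty$. Hence the roots in the next lemma exist and are unique.

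**Lemma 4.** *Let $L\to\infty$, and let $n_s,n_d,k,n$ be positive real sequences with $Ln/k\to\chi$ and $n_d/n\to b$.*

(i) *If $x/L\to\xi\in(0,\infty)$, then $p_L(x)/n$ converges to the root $\mathsf v(\xi)\in(0,b)$ of $J(v,v/\xi)=1$.*

(ii) *If $n_s/n\to b'\in(0,\infty]$, then for every $t>0$ the ratio $\bar N(t)/n$ converges to the root $v(t)\in(0,\min\{b,b'\})$ of*
$$J\Big(v,\frac{av}{t(1-v/b')}\Big)=1.$$
*Moreover, $\bar{\mathcal I}/n\to\int_0^1v(t)\,dt/t$.*

**Proof.** (i) Put $V_l=\nu_l/n$ and $U_l=Lg_l/n$. Then
$$V_l\lesssim L/(l+1). \tag{18}$$
This follows from Lemma 2(i) if $\chi>0$, and from $\nu_l\le n_d$ if $b<\infty$. In particular $V_L$ is bounded. Pass to any subsequence on which $V_L\to v\ge0$, so that $U_L\to v/\xi$. By (15),
$$V_{l-1}=V_l+\frac{U_l}L,\qquad U_{l-1}=\frac{e^{a/(L+1)}\,U_l}{1-V_{l-1}n/k},\qquad\frac{n_d}n=V_0+\frac{U_0}L.$$
In the time variable $z=(L-l)/L$, the first two relations form a one-step scheme for
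$$V'=U,\qquad U'=(a+\chi V)U,\qquad V(0)=v,\quad U(0)=v/\xi.$$
Its local error is $o(1/L)$, uniformly on bounded sets. Let $[0,z_*)$ be the maximal interval of existence of the solution. By the discrete Gronwall inequality, the scheme converges to the solution uniformly on compact subsets of $[0,z_*)\cap[0,1]$.

The differential equation has the first integral
$$V'=\frac v\xi+a(V-v)+\frac\chi2(V^2-v^2). \tag{19}$$
Thus $V$ tends to infinity at $z_*$ if $z_*$ is finite. Since (18) gives $V(z)\lesssim1/(1-z)$, we have $z_*\ge1$. If $z_*>1$, then $b=\lim(V_0+U_0/L)=V(1)$. If $z_*=1$, then $n_d/n\ge V_l$ for all $l$ forces $b=\infty$.

In both cases $V(z)\to b$ as $z\uparrow1$. This excludes $v=0$, for which $V\equiv0$. Separating variables in (19) gives $J(v,v/\xi)=1$. Hence every subsequential limit of $V_L$ equals $\mathsf v(\xi)$.

(ii) For fixed $v\in(0,b')$, part (i) and (2) give
$$\frac1n\,p_L\big(Pt(1-vn/n_s)\big)\to\mathsf v\big(t(1-v/b')/a\big).$$
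Since $\mathsf v$ is increasing, this limit is larger than $v$ for $v<v(t)$ and smaller than $v$ for $v>v(t)$. Now $\bar N(t)$ is the zero of the decreasing function $q\mapsto p_L(Pt(1-q/n_s))-q$, so $\bar N(t)/n\to v(t)$. For $t\le1$, Lemma 2(ii) gives
$$\bar N(t)/n\le p_L(Pt)/n\lesssim tn_*/n\lesssim t.$$
The last claim follows by dominated convergence. ∎

We can now prove the three theorems.

**Proof of Theorem 2.** By (2) we can choose $\Lambda\ge e^a$, depending only on $\mathsf{snr}$ and $t_0$, such that $2Pt_0\le\Lambda L$. Then all parts of Lemma 2 apply.

*Order of $\bar{\mathcal I}$.* We first show that $p_L(L)\gtrsim n_*$. Suppose that $p_L(L)/n_*\to0$ along some sequence of parameters.

If $L$ is unbounded, take $n=n_*$ and a subsequence on which $L\to\infty$ and the limits $\chi$ and $b$ exist. Then $\chi=1$ or $b=1$, and Lemma 4(i) gives a positive limit, a contradiction.

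If $L$ is bounded, note that $f(x)\ge nx/(1+x)$ implies $\mathcal T_kf(y)\ge\frac12\min\{n,k\}\,y/(1+y)$. To see this, distinguish whether or not the root exceeds $k/2$. By induction, $p_L(x)\ge(\alpha/4)^L\min\{n_d,k\}\,x/(1+x)$, again a contradiction.

Together with Lemma 2(ii) and (iii), this proves
$$p_L(x)\asymp xn_*/L,\qquad0<x\le\Lambda L. \tag{20}$$
By (7), $\bar N(t)\asymp tn_*(1-\bar N(t)/n_s)$, and hence
$$\bar N(t)\asymp\frac{tn_*}{1+tn_*/n_s}. \tag{21}$$
Integration against $dt/t$ gives the second claim in (10).

*The source hop.* Lemma 1 need not apply to this hop, because $n_s$ may be small. We instead remove the few large eigenvalues of $A_L$. Condition on $A=PtA_L$ and consider the single hop with $H=H_{L+1}$ and $m=n_s$, so that $N(B)=N(tC)$. Put
$$p=\bar N(t),\qquad u=1-p/m,\qquad\bar p=p_L(Pt),\qquad\delta=(1+\bar p)^{-1/2}.$$
Then $p=p_L(uPt)\le\bar p$. With $\lambda_i$ the eigenvalues of $A$, define
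$$Z=2N(\delta A)-N(2\delta A)=\sum_i\frac{2(\delta\lambda_i)^2}{(1+\delta\lambda_i)(1+2\delta\lambda_i)}\ge\frac13\sum_i\min\{\delta\lambda_i,1\}^2.$$
For $y=\delta Pt$, Lemma 2(iii) and (20) give
$$0\le2p_L(y)-p_L(2y)\lesssim p_L(y)\,y/L\lesssim\delta^2\bar p\,t\le t.$$
Let $W=|N(A)-\bar p|+3Z$. Lemma 3 now implies
$$\|Z\|_2+\|W\|_2+\|N(uA)-p\|_2\lesssim\sqrt t. \tag{22}$$

If $W>(1+\bar p)/2$, then $p\le2W$ and $N(A)\le3W$. By (9), $\mathsf E[(N(B)-p)^2\mid A]\lesssim W^2$.

If $W\le(1+\bar p)/2$, let $A'$ be obtained from $A$ by replacing the eigenvalues above $1/\delta$ by zero. There are at most $3Z$ of them, so each of $N(A)$, $N(uA)$ and $N(B)$ changes by at most $3Z$. Furthermore,
$$\operatorname{Tr}A'^2\le3Z(1+\bar p),\qquad2\max\{m,N(A')\}\ge1+\bar p-W\ge\frac{1+\bar p}2.$$
Since $\Phi\le\operatorname{Tr}A'^2$ by Lemma 6, Lemma 5 applies to $A'$ with $\Phi/\mu\le12Z$.

In both cases we conclude that
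$$\mathsf E[(N(B)-p)^2\mid A]\lesssim(N(uA)-p)^2+W^2+Z.$$
Taking expectations and using (22) proves (11). Finally, (3), (7) and Minkowski's inequality give
$$\|\mathcal I-\bar{\mathcal I}\|_2\lesssim\int_0^1t^{-3/4}dt=4.\qquad∎$$

**Proof of Theorem 3.** For $\tau<\infty$, apply Lemma 4(ii) with $n=n_d$, $\chi=\tau$, $b=1$, $b'=\beta$ and $t=1/s$. This gives
$$\frac{\bar N(1/s)}{n_d}\to\psi_\tau(s),\qquad\frac{\bar{\mathcal I}}{n_d}\to\int_1^\infty\psi_\tau(s)\frac{ds}s. \tag{23}$$
For $\tau=\infty$, (23) follows from (21), since $n_*/n_d\to0$. By Theorem 2, $N(C/s)/n_d$ and $\mathcal I/n_d$ have the same limits in mean square.

The left side of (12) is strictly decreasing in $\psi$ and in $\tau$. Hence $\psi_\tau(s)$ is strictly decreasing in $\tau\in[0,\infty]$. For $\tau=0$ the integral is a logarithm, and $e^a-1=1/\mathsf{snr}$ turns (12) into
$$s\psi=\mathsf{snr}\,(1-\psi)(1-\psi/\beta).$$
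With $\psi=1-sG$, this is the Marčenko-Pastur equation for SNR $\mathsf{snr}$. It also shows that $\psi_\tau(s)\le\psi_0(s)\le\mathsf{snr}/s$, so $sG_\tau(s)\to1$ as $s\to\infty$. The continuity theorem completes the proof of the three numbered claims.

For the iterated limit, fix $L$, $\beta_s$ and $\beta_r$. Apply Silverstein's theorem to each step of (4) and to the source hop. It shows that the limiting distribution of $C$ exists and is the same as for Gaussian entries. By (11), its Stieltjes transform is $(1-\bar N(1/s)/n_d)/s$, evaluated at the given ratios. The deterministic limit (23) holds for real dimensions as well, using Lemma 2(ii) when $\tau=\infty$. This proves the last claim. ∎

**Proof of Theorem 4.** Apply Lemma 4(ii) with $n=k/L$, $\chi=1$ and $b=b'=\infty$. Since $n\to\infty$, Theorem 2 shows that $\mathcal I/n$ converges in mean square to $\int_0^1v(t)\,dt/t>0$. It remains to evaluate this integral.

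Write $w=a+v$, and let $\phi$ be given by (13). Then $w^2/2-\mathsf g(w)=2\phi^2$, so
$$J(v,\mathsf g(w))=\int_w^\infty\frac{2\,dy}{y^2-4\phi^2}=1.$$
The last step uses the substitution $y=2\phi\coth(\phi z)$, $0<z\le1$, read as $y=2/z$ for $\phi=0$. By the monotonicity of $J$, the function $\mathsf g$ is decreasing on $[a,\infty)$, and $v(t)$ is the inverse of $t=av/\mathsf g(a+v)$. In particular $v(1)=v_1$.

Differentiating (13) gives
$$w\,d\log\mathsf g=d(2w-2\phi^2)=d(2w-w^2/2+\mathsf g).$$
Since $dt/t=dv/v-d\log\mathsf g$, we obtain
$$\int_0^1v(t)\frac{dt}t=v_1-\Big[2w-\frac{w^2}2+\mathsf g(w)-a\log\mathsf g(w)\Big]_{w=a}^{w=a+v_1}.$$
Inserting $\mathsf g(a+v_1)=av_1$ yields $\eta$. ∎

## VIII. Examples

We first evaluate Theorem 4 at the destination SNR of 10 dB used in the simulations of [1]. Here $a\approx0.0953$, $\mathsf g(a)\approx4.747$ and $v_1\approx4.587$. In the regime of that theorem, the mutual information is therefore about $10.45\,k/L$ nats.

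Next, the bounded error in Theorem 2 cannot be replaced by one that always vanishes as $L\to\infty$. For $n_s=n_d=k=1$ and coefficients $\pm1$, we have $\mathcal I=\log(1+\mathsf{snr})$ for every $L$, while $\bar{\mathcal I}\to0$ by (10).

Finally, finite variance does not suffice for the simultaneous limit. Fix $r\in(2,3)$, and let the entries be i.i.d., symmetric and of unit variance, with $\mathsf{Pr}[|h|>y]\asymp y^{-r}$ for large $y$. Take
$$n_s=n_d=\lceil\log k\rceil,\qquad L=\lfloor k/\log^2k\rfloor,$$
so that $L/\beta_r\to0$ as $k\to\infty$. There are $o(k^3)$ entries. With probability tending to one, none of them exceeds $k^{3/r}$ in modulus.

Replacing all larger entries by zero preserves the zero mean and lowers the variance to $1-\varepsilon$, where $\varepsilon\gtrsim k^{6/r-3}$. Since $6/r-3>-1$, the truncated channel satisfies $\mathsf E\operatorname{Tr}R_s\le Pn_de^{-\varepsilon L}\to0$. As $R_n\succeq I$ implies $\mathcal I\le\operatorname{Tr}R_s$, we get $\mathcal I\to0$ in probability, although $\tau=0$. Thus the fourth moment in (1) cannot be replaced by any moment of order below three.

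## IX. Conclusion

At fixed destination SNR, and for independent fading coefficients with bounded fourth moments, the deterministic equivalent of the amplify-and-forward multi-hop channel is accurate to a bounded number of nats for all network sizes. In long networks with large terminals of proportional size, the ratio $Ln_d/k$ determines the distortion of the spectrum through (12). For $L\to\infty$ and $1\ll k/L\ll\min\{n_s,n_d\}$, the mutual information is asymptotic to $\eta k/L$. We have not tracked how the error constant depends on the SNR, and we leave open whether moments of order between three and four suffice.

## Appendix

Both lemmas concern a single hop. Put
$$z_j=\frac{A^{1/2}h_j}{\sqrt m},\qquad M_j=M-z_jz_j^*,\qquad Q=(I+M)^{-1},\qquad Q_j=(I+M_j)^{-1},$$
and
$$\Gamma_j=A^{1/2}Q_jA^{1/2},\qquad\Phi=\max_j\mathsf E\operatorname{Tr}\Gamma_j^2,\qquad\mu=\max\{m,N(A)\},\qquad T=A(I+A)^{-1}.$$
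Expectation over $h_j$ alone is denoted by $\mathsf E_j$.

**Lemma 5.** *Let $u\in(0,1]$ and $p=m(1-u)$. There is a $\theta\in(0,1]$ such that*
$$\big|\mathsf EN(B)-p-\theta(N(uA)-p)\big|\le6\kappa\,\Phi/\mu,\qquad\operatorname{Var}N(B)\le8\kappa\,\Phi/\mu.$$

**Proof.** Let $D=(I+uA)^{-1}$, $q_j=z_j^*Q_jz_j$ and $\bar q_j=\mathsf E_jq_j$. Let $\gamma=\operatorname{Tr}(ADQ)/m$ and $\gamma_j=\operatorname{Tr}(ADQ_j)/m$. We use the standard identities
$$Q_j-Q=\frac{Q_jz_jz_j^*Q_j}{1+q_j},\qquad Qz_j=\frac{Q_jz_j}{1+q_j},\qquad\sum_j\frac1{1+q_j}=m-N(B).$$
Since $AD\succeq T$ and $T\preceq I$, we have $m\gamma\ge N(A)-\operatorname{Tr}(I-Q)\ge N(A)-m$. Also $\bar q_j\ge\gamma\ge0$. Thus
$$1+\bar q_j\ge1+\gamma\ge\mu/m. \tag{24}$$

*Variances.* We have $N(M)-N(M_j)=s_j/(1+q_j)$, where $s_j=z_j^*Q_j^2z_j\le q_j$. With $\bar s_j=\mathsf E_js_j$,
$$\Big|\frac{s_j}{1+q_j}-\frac{\bar s_j}{1+\bar q_j}\Big|\le\frac{|s_j-\bar s_j|+|q_j-\bar q_j|}{1+\bar q_j}.$$
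Because $0\preceq A^{1/2}Q_j^2A^{1/2}\preceq\Gamma_j$, (8) bounds the conditional variances of both $s_j$ and $q_j$ by $2\kappa\operatorname{Tr}\Gamma_j^2/m^2$. The Efron-Stein inequality and (24) give
$$\operatorname{Var}N(B)\le8\kappa m\Phi/\mu^2\le8\kappa\Phi/\mu.$$
The matrix $A^{1/2}(Q_j-Q)A^{1/2}$ has rank at most one and lies between $0$ and $\Gamma_j$. Hence $0\le m(\gamma_j-\gamma)\le\|\Gamma_j\|$, and the Efron-Stein inequality gives $\operatorname{Var}\gamma\le\Phi/m$.

*Mean.* Taking the trace of $Q-D=Q(uA-M)D$ and rearranging, we obtain
$$(1+\gamma)(N(B)-p)=N(uA)-p+\mathcal R, \tag{25}$$
where
$$\mathcal R=\sum_j\frac{z_j^*DQ_jz_j-\gamma_j}{1+q_j}+\sum_j\frac{\gamma_j-\gamma}{1+q_j}.$$
In the first sum, $z_j^*DQ_jz_j=h_j^*D\Gamma_jh_j/m$ has conditional mean $\gamma_j$. When taking expectations, we may therefore replace $(1+q_j)^{-1}$ by $(1+q_j)^{-1}-(1+\bar q_j)^{-1}$, whose modulus is at most $|q_j-\bar q_j|$. By (8) and the Cauchy-Schwarz inequality, the first sum has expectation at most $2\kappa\Phi/m$ in modulus.

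The second sum is nonnegative and has expectation at most $\Phi/m$, since
$$\mathsf E_j(\gamma_j-\gamma)\le\frac1m\mathsf E_j\,z_j^*Q_jADQ_jz_j=\frac{\operatorname{Tr}\Gamma_jD\Gamma_j}{m^2}.$$
Taking expectations in (25) gives
$$\mathsf EN(B)-p=\theta\big(N(uA)-p+\mathsf E\mathcal R-\operatorname{Cov}(\gamma,N(B))\big),\qquad\theta=\frac1{1+\mathsf E\gamma}\le\frac m\mu.$$
The covariance is at most $\sqrt{8\kappa}\,\Phi/m$ in modulus. Since $\kappa\ge1$, we have $2\kappa+1+\sqrt{8\kappa}\le6\kappa$, which completes the proof. ∎

The last lemma rests on the known fact that fourth moments suffice to control the lower tail of a sample covariance matrix; see Oliveira [15].

**Lemma 6.** *We always have $\Phi\le\operatorname{Tr}A^2$. If $K\ge1$ and $\|A\|\min\{m,N(A)\}\le Km$, then $\Phi\le cN(A)$, where $c$ depends only on $K$ and $\kappa$.*

**Proof.** Write $N=N(A)=\operatorname{Tr}T$. From $0\preceq\Gamma_j\preceq A$ we get
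$$\Phi\le\operatorname{Tr}A^2\le\|A\|(1+\|A\|)N.$$
This proves the first claim, and also the second if $\|A\|\le2K$. Otherwise $1/2<N<m/2$, so that $m\ge2$ and $\|A\|N\le Km$.

Fix $j$, and put $m'=m-1$, $w_i=T^{1/2}h_i/\sqrt{m'}$ and $\Delta=T-\sum_{i\ne j}w_iw_i^*$. Then
$$I+M_j\succeq\frac12\Big(I+\frac m{m'}M_j\Big)=\frac12(I+A)^{1/2}(I-\Delta)(I+A)^{1/2}\succ0.$$
Hence $\Gamma_j\preceq2T^{1/2}(I-\Delta)^{-1}T^{1/2}$. Let $r$ be the number of eigenvalues of $\Delta$ above $1/2$. Then $\Gamma_j$ is bounded by $4T$ plus a positive semidefinite matrix of rank at most $r$. Weyl's inequalities and $\Gamma_j\preceq A$ give
$$\operatorname{Tr}\Gamma_j^2\le16N+r\|A\|^2. \tag{26}$$

It remains to bound $\mathsf Er$. For a unit vector $v$, (8) and the Cauchy-Schwarz inequality give
$$\mathsf E\big[(h_i^*Th_i)|v^*h_i|^2\big]\le N+2\kappa\|T\|_F\le3\kappa N.$$
Thus $\mathsf E(w_iw_i^*)^2\preceq3\kappa NT/m'^2$. We use $\log y\le y-1$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. For every $\lambda>0$ they yield
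$$\log\mathsf Ee^{-\lambda w_iw_i^*}\preceq-\frac\lambda{m'}T+\frac{3\kappa N\lambda^2}{2m'^2}T.$$
Choose $\lambda^2=2m'/(3\kappa N)$. Theorem 1, applied to $\lambda T$ and the matrices $-\lambda w_iw_i^*$, gives $\mathsf E\operatorname{Tr}e^{\lambda\Delta}\le\operatorname{Tr}e^T$. Since $\mathsf E\Delta=0$,
$$\mathsf E\operatorname{Tr}\big(e^{\lambda\Delta}-I-\lambda\Delta\big)\le\operatorname{Tr}(e^T-I)\le2N.$$
The function $e^y-1-y$ is nonnegative, and it is at least $y^4/24$ for $y\ge0$. Therefore $\mathsf Er\le768N/\lambda^4\lesssim N^3/m^2$. Inserting this in (26) and using $\|A\|N\le Km$ gives $\Phi\lesssim N$. ∎
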